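\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\T}{^{\top}}
\newcommand{\hP}{\hat{P}}
\newcommand{\tV}{\tilde{V}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\nn}[1]{\|#1\|_{*}}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Scaling Up Robust MDPs at Every Discount Factor:\\ Two Sharp Mixing Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study large robust Markov decision processes with linear value function approximation. Tamar, Xu and Mannor proved that the projected robust Bellman operator contracts if the uncertain transition probabilities exceed those of an exploration chain by a factor below $1/\gamma$. This condition and its later refinements leave no room for uncertainty as the discount factor $\gamma$ tends to one. We show that once the features include a constant, the permitted uncertainty is governed by \emph{mixing}. Let $\lambda$ bound the second singular value of the exploration chain, and let $\rho$ be the $\chi^2$ radius of the uncertainty. Robust projected value iteration converges for all such models and \emph{all} discount factors if and only if $\rho\le(1-\lambda)/(1+\lambda)$. Below this threshold, its sample size and its normalized approximation error are bounded independently of the horizon and of the number of states. A convex program extends the range to $\rho\le(1-\lambda)/\lambda$ with polynomially many samples. Past this second threshold, every method based on exploration data needs exponentially many samples in the horizon.
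\end{abstract}

\section{Introduction}
The transition probabilities of a Markov decision process (MDP) are seldom known exactly. A robust MDP \cite{iyengar,nilim} confines them to an uncertainty set and judges a policy by its worst performance over that set. Dynamic programming then applies, provided the states can be enumerated.

For larger problems, Tamar, Xu and Mannor \cite{txm} proposed robust projected value iteration (RPVI), which fits a linear value function along a trajectory of an exploration chain $\hP$. Without terminal states, their main result reads as follows: if every uncertain kernel satisfies $P\le\kappa\hP$ and $\gamma\kappa<1$, then the projected operator contracts and RPVI converges. Related conditions appear in \cite{roy,zhou}. K\"ose and Ruszczy\'nski \cite{kose} obtained the modulus $\gamma\sqrt\kappa$ when $|P-\hP|\le(\kappa-1)\hP$. Zhou et al.\ \cite{zhou} obtained a contraction for a feature-dependent uncertainty set whose radius is proportional to $(1-\gamma)/\gamma$. Each of these conditions forces the uncertainty to vanish as $\gamma\to1$. Mandal, Murthy and Srikant \cite{mandal} treat every $\gamma$, without a model and without a contraction. Their bound, however, contains the error with which the features represent all Bellman updates, and this need not vanish even when the true value function is representable.

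This paper shows that the original algorithm tolerates an amount of uncertainty that does not shrink with the horizon. A constant feature absorbs the mean of the error. On the rest of the error, the mixing of $\hP$ supplies a contraction that can offset the adversary. Our contributions are:
\begin{enumerate}
\item A convergence condition for RPVI in terms of the discount factor, the radius and the mixing, with error and sample bounds (Theorems \ref{thm:main} and \ref{thm:sample}).
\item A matching converse, which gives the threshold $\rho\le(1-\lambda)/(1+\lambda)$. In the terms of \cite{txm}, the condition $\kappa<1/\gamma$ can be replaced by $\kappa\le2/(1+\lambda)$, and this constant is optimal (Section \ref{sec:sharp}).
\item A convex method for $\rho\le(1-\lambda)/\lambda$, and an exponential lower bound for every larger radius (Theorems \ref{thm:convex} and \ref{thm:lower}).
\item A policy improvement guarantee that does not degrade with the horizon (Theorem \ref{thm:control}).
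\end{enumerate}
We treat models without terminal states. As in \cite{txm}, the inner minimization is assumed to be computable at the sampled states.

\section{Background}
We first fix notation for robust MDPs and for the projected equation.

\subsection{Robust Markov Decision Processes}
Let $\cX$ and $\cU$ be finite sets of states and actions, $r$ a reward function, and $\gamma\in(0,1)$. Each pair $(x,a)$ has a nonempty closed set $\cP(x,a)$ of next-state distributions. For a deterministic policy $\pi$ define
\[
T^\pi v(x)=r(x,\pi(x))+\gamma\min_{p\in\cP(x,\pi(x))}p\T v,\qquad T^*v(x)=\max_\pi T^\pi v(x).
\]
The unique fixed points of these operators are the robust value function $V^\pi$ and the optimal robust value function $V^*$ \cite{iyengar,nilim}. Until Section \ref{sec:control} we fix $\pi$ and write $T=T^\pi$ and $V=V^\pi$. Identifying scalars with constant functions, we have
\begin{equation}\label{eq:shift}
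T(v+c)=Tv+\gamma c,\qquad c\in\R .
\end{equation}
A \emph{worst-case kernel} $P$ is one whose rows attain the minima in $TV$. It satisfies
\begin{equation}\label{eq:worst}
Tv-V\le\gamma P(v-V)\quad\text{for all }v.
\end{equation}

\subsection{Projected Equations and Mixing Coefficients}
Let $\Phi$ be a matrix of full column rank with rows $\phi(x)\T$, where $\phi(x)\in\R^k$, and let $S$ be its range.

\begin{assumption}\label{ass:chain}
The exploration chain $\hP$ is irreducible and aperiodic, with stationary distribution $d$. The space $S$ contains the constants.
\end{assumption}

The second requirement costs at most one extra feature. We write $\E f=\sum_xd(x)f(x)$, $\langle f,g\rangle=\E[fg]$, $\|f\|_p=(\E|f|^p)^{1/p}$, $\|f\|=\|f\|_2$ and $\sd(f)=\|f-\E f\|$. A function is \emph{centered} if $\E f=0$, and $S_0$ is the set of centered functions in $S$. Euclidean length is denoted by $|\cdot|$.

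The orthogonal projection $\Pi$ onto $S$ preserves means. The projected robust Bellman equation of \cite{txm} is
\begin{equation}\label{eq:proj}
\tV=\Pi T\tV ,
\end{equation}
and we consider the iteration
\begin{equation}\label{eq:iter}
v_{j+1}=(1-s)v_j+s\,\Pi Tv_j,\qquad v_0\in S,\quad s\in(0,1].
\end{equation}
RPVI is the case $s=1$.

We measure mixing by $\lambda_m=\max\{\|\hP^mf\|:\E f=0,\ \|f\|\le1\}$. Thus $\lambda=\lambda_1$ is the second singular value of $\hP$ in $L^2(d)$. Reversibility is not assumed. Two smaller coefficients involve only the features:
\[
\lambda_\Phi=\max_{f\in S_0,\ \|f\|\le1}\|\Pi\hP f\|,\qquad
\mu_\Phi=\max_{f\in S_0,\ \|f\|\le1}\langle f,\hP f\rangle .
\]
Clearly $0\le\mu_\Phi\le\lambda_\Phi\le\lambda\le1$. Moreover $\mu_\Phi<1$ always holds, because $\|f\|^2-\langle f,\hP f\rangle=\frac12\sum_{x,y}d(x)\hP(x,y)(f(x)-f(y))^2$ is positive for nonconstant $f$.

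\section{Robust Policy Evaluation}\label{sec:eval}
This section proves a contraction estimate, applies it to RPVI and to its sampled version, and then shows that the resulting condition cannot be weakened.

\subsection{A Contraction Due to Mixing}
\begin{assumption}\label{ass:chi}
There is $\rho>0$ such that, for all $x$, every $p\in\cP(x,\pi(x))$ is absolutely continuous with respect to $\hP(x,\cdot)$ and satisfies
\[
\sum_y\frac{(p(y)-\hP(x,y))^2}{\hP(x,y)}\le\rho .
\]
\end{assumption}

Assumptions \ref{ass:chain} and \ref{ass:chi} are in force from now on, and we put $\kappa=1+\rho$. The sum above equals $\sum_yp(y)^2/\hP(x,y)-1$, so the bound $P\le\kappa\hP$ used in \cite{txm} implies Assumption \ref{ass:chi}. For $t\in[0,1]$ let
\[
L(t)=\max_{0\le b\le t}\Big(b+\sqrt{\rho(1-b^2)}\Big)=
\begin{cases}
t+\sqrt{\rho(1-t^2)}, & \kappa t^2\le1,\\
\sqrt\kappa, & \kappa t^2>1.
\end{cases}
\]
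This function is nondecreasing, satisfies $\sqrt\rho\le L\le\sqrt\kappa$, and
\begin{equation}\label{eq:L}
L(t)\le1\iff\rho\le\frac{1-t}{1+t}.
\end{equation}
The equivalence also holds with both inequalities strict. We write $\Var_xf=\hP(f^2)(x)-(\hP f(x))^2$.

\begin{proposition}\label{prop:key}
Let $v,v'\in\R^{\cX}$ and $f=v-v'$. Then
\begin{equation}\label{eq:split}
Tv-Tv'=\gamma(\hP f+e),\qquad e(x)^2\le\rho\Var_xf\quad\text{for all }x .
\end{equation}
Consequently:
\begin{enumerate}
\item[(a)] $\langle f,Tv-Tv'\rangle\le\gamma L(\mu_\Phi)\|f\|^2$ if $f\in S_0$;
\item[(b)] $\|\Pi Tv-\Pi Tv'\|\le\gamma L(\lambda_\Phi)\|f\|$ if $f\in S_0$;
\item[(c)] $\|Tv-Tv'\|\le\gamma L(\lambda)\|f\|$ if $f$ is centered.
\end{enumerate}
\end{proposition}

\begin{proof}
For $p\in\cP(x,\pi(x))$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
|p\T f-\hP f(x)|=\Big|\sum_y\big(p(y)-\hP(x,y)\big)\big(f(y)-\hP f(x)\big)\Big|\le\sqrt{\rho\Var_xf}.
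\end{equation}
The number $Tv(x)-Tv'(x)$ lies between $\gamma\min_pp\T f$ and $\gamma\max_pp\T f$, which proves \eqref{eq:split}. Since $d$ is stationary,
\begin{equation}\label{eq:budget}
\|e\|^2\le\rho\big(\|f\|^2-\|\hP f\|^2\big).
\end{equation}
Suppose $f\ne0$. In the three cases, define $b$ by letting $b\|f\|$ equal $\max\{0,\langle f,\hP f\rangle\}/\|f\|$, $\|\Pi\hP f\|$ and $\|\hP f\|$, respectively. Then $b$ is at most $\mu_\Phi$, $\lambda_\Phi$ and $\lambda$, respectively. In each case $0\le b\|f\|\le\|\hP f\|$, so $\|e\|\le\sqrt{\rho(1-b^2)}\,\|f\|$. Adding the contributions of $\hP f$ and $e$ gives the factor $\gamma(b+\sqrt{\rho(1-b^2)})$, and the claims follow from the definition of $L$.
\end{proof}

The bound \eqref{eq:cs} is standard for $\chi^2$ sets \cite{iyengar}, and a split into a nominal part and a remainder appears in \cite{kose}. The gain comes from \eqref{eq:budget}: the adversary can act only on the variance that one step of $\hP$ removes.

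\subsection{Robust Projected Value Iteration}
We treat constants separately, as is done for non-robust average-cost and relative temporal difference learning \cite{tvr,sakha}. Errors are measured in the norm
\[
\nn{f}=\big(\sd(f)^2+(1-\gamma)^2(\E f)^2\big)^{1/2}.
\]
It counts differences between states at full size, and expresses the mean as a reward per step. If $u$ is centered, then $\nn{u+c}=\|u+(1-\gamma)c\|$. Let $\varepsilon=\|V-\Pi V\|$ be the error of the best approximation to $V$.

\begin{theorem}\label{thm:main}
Let $\alpha=\gamma L(\mu_\Phi)$ and $\beta=\gamma L(\lambda_\Phi)$, so that $\alpha\le\beta\le\gamma L(\lambda)$.
\begin{enumerate}
\item[(a)] If $\alpha<1$, then \eqref{eq:proj} has a unique solution $\tV$, iteration \eqref{eq:iter} with $s=(1-\alpha)/3$ converges to it geometrically, and $\nn{\tV-V}\le4\varepsilon/(1-\alpha)$.
\item[(b)] If $\beta<1$, then $\Pi T$ is a contraction on $S$ in the norm $\sd(v)+(1-\beta)|\E v|$. RPVI converges to $\tV$, and $\sd(v_j-\tV)\le\beta^j\sd(v_0-\tV)$.
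\item[(c)] If $\gamma L(\lambda)<1$, then $\nn{\tV-V}\le\varepsilon/\sqrt{1-\gamma^2L(\lambda)^2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Since $\gamma\sqrt\rho\le\alpha<1$, we have $\gamma^2\kappa<2$. Proposition \ref{prop:key}(c) therefore gives
\begin{equation}\label{eq:lip}
\|Tv-Tv'\|\le\sqrt2\,\|v-v'\|\quad\text{whenever $v-v'$ is centered.}
\end{equation}
Define $F:S_0\to S_0$ by $F(u)=\Pi Tu-\E[Tu]$. By \eqref{eq:shift}, a function $u+c$ with $u\in S_0$ solves \eqref{eq:proj} exactly when $u=F(u)$ and $(1-\gamma)c=\E[Tu]$. In these coordinates \eqref{eq:iter} reads
\[
u_{j+1}=(1-s)u_j+sF(u_j),\qquad c_{j+1}=(1-s(1-\gamma))c_j+s\,\E[Tu_j].
\]
Let $f=u-u'$ and $g=F(u)-F(u')$. Proposition \ref{prop:key}(a) and \eqref{eq:lip} give $\langle f,g\rangle\le\alpha\|f\|^2$ and $\|g\|^2\le2\|f\|^2$. Hence
\[
\|(1-s)f+sg\|^2\le\big(1-2s(1-\alpha)+3s^2\big)\|f\|^2=\big(1-\tfrac13(1-\alpha)^2\big)\|f\|^2 .
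\]
Thus $F$ has a unique fixed point, and $u_j$ converges to it geometrically. The stable scalar recursion for $c_j$ then converges geometrically as well.

For the error bound, write $\tV-\Pi V=u+c$ with $u\in S_0$. From $\Pi V=\Pi TV$ and \eqref{eq:shift},
\[
u+(1-\gamma)c=\Pi\big[T(\Pi V+u)-T\Pi V\big]+\Pi\big[T\Pi V-TV\big].
\]
The last term has norm at most $\sqrt2\varepsilon$ by \eqref{eq:lip}. Taking the inner product with $u$ gives $\|u\|\le\sqrt2\varepsilon/(1-\alpha)$. Taking norms then gives
\[
\nn{\tV-\Pi V}\le\sqrt2(\|u\|+\varepsilon)\le(2+\sqrt2)\varepsilon/(1-\alpha).
\]
Finally, $\nn{\tV-V}^2=\nn{\tV-\Pi V}^2+\varepsilon^2$ and $(2+\sqrt2)^2+1<16$.

(b) Let $v-v'=f+c$ with $f\in S_0$. By \eqref{eq:shift} and Proposition \ref{prop:key}(b), $\Pi Tv-\Pi Tv'=g+\gamma c$ with $\|g\|\le\beta\|f\|$. This difference has standard deviation at most $\beta\|f\|$, and its mean is at most $\beta\|f\|+\gamma|c|$ in absolute value. The stated norm therefore contracts by the factor $\max\{\beta(2-\beta),\gamma\}<1$, and $\sd$ contracts by the factor $\beta$.

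(c) Write $\tV-V=u+c$ with $u$ centered. Then
\[
u+(1-\gamma)c=\Pi\big[T(V+u)-TV\big]-(V-\Pi V).
\]
The two terms on the right are orthogonal. By Proposition \ref{prop:key}(c), $\nn{\tV-V}^2\le\gamma^2L(\lambda)^2\|u\|^2+\varepsilon^2$. Since $\|u\|\le\nn{\tV-V}$, the claim follows.
\end{proof}

Because $L\le\sqrt\kappa$, the hypotheses hold under the conditions of \cite{txm} and \cite{kose}. By \eqref{eq:L}, they also hold for every $\gamma$ when $\rho\le(1-\lambda)/(1+\lambda)$. If this inequality is strict, the error factors and the rate in (b) are bounded uniformly in $\gamma$. Part (a) remains useful when $\lambda=1$. Since $\mu_\Phi<1$, \emph{every} ergodic exploration chain admits a positive radius that works for all discount factors.

The weight $1-\gamma$ in $\nn{\cdot}$ cannot be removed. Take $\cX=\{\pm1\}$, uniform $\hP$, $r(x)=x$, full $\chi^2$ balls with $\rho<1$, and only the constant feature. Then $\tV=0$ and $V=r-\gamma\sqrt\rho/(1-\gamma)$, while $\varepsilon=1$.

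\subsection{A Sampling Based Guarantee}
Let $x_0,\dots,x_{N-1}$ be a stationary trajectory of $\hP$, and let $\E_N$ denote the average over it. The sampled RPVI of \cite{txm} is $v_{j+1}=\Pi_NTv_j$, where $\Pi_N$ is the least squares fit in $S$ on these states. Put
\[
K=\max_x\phi(x)\T(\E[\phi\phi\T])^{-1}\phi(x),\qquad \tau=1+2\sum_{m\ge1}\lambda_m .
\]
The number $\tau$ is finite by Assumption \ref{ass:chain}, and $\tau\le(1+\lambda)/(1-\lambda)$.

\begin{theorem}\label{thm:sample}
Let $\beta=\gamma L(\lambda_\Phi)<1$, $\delta\in(0,1)$, and $N\ge N_0=144\,\tau Kk/(\delta(1-\beta)^2)$. With probability at least $1-\delta$, the map $\Pi_NT$ has a unique fixed point $\tV_N$, sampled RPVI converges to it with rate $(1+\beta)/2$ in $\sd$, and
\[
\nn{\tV_N-\tV}\le\sqrt{N_0/N}\;\nn{\tV-V}.
\]
\end{theorem}

\begin{proof}
Let $\psi(x)\in\R^k$ list an orthonormal basis of $S$, so that $\E|\psi|^2=k$ and $|\psi|^2\le K$. Put $R=\|T\tV-\tV\|$ and $\eta=2\sqrt{\tau Kk/(\delta N)}\le(1-\beta)/6$.

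Consider the matrix-valued functions $\psi\psi\T$, $\psi(\hP\psi)\T$ and $\hP(\psi\psi\T)-(\hP\psi)(\hP\psi)\T$. Each has mean squared Frobenius norm at most $Kk$. For the third, this follows by bounding the norm by the trace. The vector $\psi\,(T\tV-\tV)$ has mean zero by \eqref{eq:proj}, and mean squared length at most $KR^2$.

For any scalar function $g$, summing covariances shows that the variance of $\E_Ng$ is at most $\tau\sd(g)^2/N$. By Markov's inequality, with probability at least $1-\delta$, the three matrix averages lie within $\eta$ of their means in Frobenius norm, and $|\E_N[\psi(T\tV-\tV)]|\le\eta R$. We work on this event.

Now $G=\E_N[\psi\psi\T]\succeq(1-\eta)I$, and $\Pi_Ng=\psi\T G^{-1}\E_N[\psi g]$. Hence, for every $g$,
\begin{equation}\label{eq:emp}
\|\Pi_Ng\|\le\frac{|\E_N[\psi g]|}{1-\eta},\qquad
\|\Pi_Ng\|^2\le\frac{\E_N[(\Pi_Ng)^2]}{1-\eta}\le\frac{\E_N[g^2]}{1-\eta}.
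\end{equation}
Let $f=v-v'\in S_0$ be nonzero, let $b=\|\Pi\hP f\|/\|f\|\le\lambda_\Phi$, and take $e$ from \eqref{eq:split}. The second and third matrix bounds give
\[
|\E_N[\psi\hP f]|\le(b+\eta)\|f\|,\qquad \E_N[e^2]\le\rho(1+\eta-b^2)\|f\|^2 .
\]
Apply \eqref{eq:emp}, and then the definition of $L$ at the point $b/\sqrt{1+\eta}$:
\[
\frac{\|\Pi_NTv-\Pi_NTv'\|}{\|f\|}\le\gamma\,\frac{b+\eta+\sqrt{\rho(1+\eta-b^2)}}{1-\eta}
\le\frac{\beta\sqrt{1+\eta}+\eta}{1-\eta}\le\frac{1+\beta}2 .
\]
Since $\Pi_N$ fixes constants, the proof of Theorem \ref{thm:main}(b) gives existence, uniqueness and convergence.

Write $\tV_N-\tV=u+c$ with $u\in S_0$. Then
\[
u+(1-\gamma)c=\Pi_N\big[T(\tV+u)-T\tV\big]+\Pi_N(T\tV-\tV),
\]
and therefore $\nn{\tV_N-\tV}\le2\eta R/((1-\beta)(1-\eta))$. Next write $\tV-V=u'+c'$ with $u'$ centered. Then $T\tV-\tV=T(V+u')-TV-(u'+(1-\gamma)c')$, so $R\le(1+\sqrt2)\nn{\tV-V}$ by \eqref{eq:lip}. As $\eta\le1/6$, the resulting factor is at most $6\eta/(1-\beta)=\sqrt{N_0/N}$.
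\end{proof}

\subsection{Some Remarks on Sharpness}\label{sec:sharp}
Both of our main counterexamples use a \emph{ladder} on $\{0,\dots,n\}$ with parameters $q\in(0,1)$ and $\omega\in(0,1]$. From $x$, the chain resets to $0$ with probability $1-q$, stays with probability $q(1-\omega)$, and climbs to $x^+=\min\{x+1,n\}$ with probability $q\omega$. It is irreducible and aperiodic. With $f^+(x)=f(x^+)$, we have
\[
\hP f=(1-q)f(0)+q(1-\omega)f+q\omega f^+,\qquad \|f\|^2=\E[\hP(f^2)]\ge q\omega\|f^+\|^2 .
\]
Taking standard deviations in the first identity, for centered $f$, yields
\begin{equation}\label{eq:ladder}
\lambda\le q(1-\omega)+\sqrt{q\omega}.
\end{equation}

\begin{theorem}\label{thm:sharp}
Let $\bar\lambda\in(0,1]$, $\rho>0$ and $\gamma L(\bar\lambda)>1$. There is a model with $\lambda\le\bar\lambda$, two successors per state, full $\chi^2$ balls of radius $\rho$, and two features, one of them constant, for which \eqref{eq:proj} has no solution. Iteration \eqref{eq:iter} diverges on it for every starting point and every $s\in(0,1]$.
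\end{theorem}

\begin{proof}
Take the ladder with $\omega=1$ and $q=\min\{\bar\lambda^2,1/\kappa\}$. By \eqref{eq:ladder}, $\lambda\le\bar\lambda$. The ball permits the climbing probabilities in an interval $[p_-,p_+]$, where $0\le p_-\le q$ and $p_+=q+\sqrt{\rho q(1-q)}\le1$. Note that $p_+/\sqrt q=L(\bar\lambda)$.

Let $\varphi(x)=q^{-x/2}$ for $0<x<n$, and $\varphi(0)=\varphi(n)=0$. Use the features $1$ and $\varphi$, and the reward $r=-\varphi$. Since $d(x)=(1-q)q^x$ for $x<n$,
\[
\E[\varphi^2]=(1-q)(n-1),\qquad \E[\varphi\varphi^+]=(1-q)(n-2)/\sqrt q ,
\]
while $\E\varphi$ and $\E\varphi^+$ stay bounded as $n\to\infty$. Thus $\ell=\Cov(\varphi,\varphi^+)/\sd(\varphi)^2$ tends to $1/\sqrt q$. Fix $n$ so large that $\gamma\ell p_+>1$ and $0<\gamma\ell q<1$.

Because $\varphi^+\ge0=\varphi(0)$, we have $T(w\varphi+c)=-\varphi+\gamma p_ww\varphi^++\gamma c$, where $p_w=p_+$ for $w<0$ and $p_w=p_-$ for $w\ge0$. After projection, the coefficient of $\varphi$ is $-1+\gamma\ell p_ww$. This is at most $w-1$ for both signs of $w$. So there is no fixed point, and each step of \eqref{eq:iter} lowers $w$ by at least $s$.
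\end{proof}

Since $\mu_\Phi\le\lambda_\Phi\le\lambda$, the example applies to all three hypotheses of Theorem \ref{thm:main}. For fixed $\gamma$, only the boundary $\gamma L=1$ is left undecided. Combining the two theorems with \eqref{eq:L} gives the first threshold.

\begin{corollary}
Fix $\bar\lambda\in(0,1]$ and $\rho>0$. RPVI converges for all $\gamma\in(0,1)$, and all models and features that satisfy Assumptions \ref{ass:chain} and \ref{ass:chi} with $\lambda\le\bar\lambda$, if and only if $\rho\le(1-\bar\lambda)/(1+\bar\lambda)$.
\end{corollary}

This condition is the same as $\kappa\le2/(1+\bar\lambda)$, and it remains necessary under the stronger hypothesis $P\le\kappa\hP$ of \cite{txm}. To see this, let $\bar\lambda<1$ and $\kappa>2/(1+\bar\lambda)$, and choose $t\in(0,1]$ with $2(1+t)\le\kappa(1+\bar\lambda)$. On the states $(y,z)\in\{\pm1\}^2$, let $\hP$ keep $y$ with probability $(1+\bar\lambda)/2$ and independently draw a uniform $z$. Then $\lambda=\bar\lambda$. Let the uncertainty set consist of the one kernel $P\le\kappa\hP$ that keeps $y$ and draws $z$ with mean $t$. Take the features $1$ and $\varphi=y(1+tz/2)$, and $r=\varphi$. RPVI updates the coefficient of $\varphi$ by $w\mapsto1+\gamma\ell w$, where $\ell=(1+t^2/2)/(1+t^2/4)>1$. At $\gamma=1/\ell$ there is no fixed point.

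The constant feature is also needed, even when $\lambda=0$. Take $\cX=\{\pm1\}$, uniform $\hP$, full balls of radius $t^2\le1$, the single feature $\varphi(z)=1+tz/2$, and $r=-\varphi$. The update is $-1+\gamma\ell w$ for $w<0$, with the same $\ell$, and it has slope below one for $w\ge0$. For $\gamma\ge1/\ell$ it is therefore always at most $w-1$.

\section{Robust Policy Evaluation for Larger Uncertainty Sets}\label{sec:beyond}
Theorem \ref{thm:sharp} is a limit of the projected equation. We now find the limit for arbitrary methods that use the same data.

\subsection{Coverage of the Worst-Case Dynamics}
Let $P$ be a worst-case kernel. Let $h_t$ be the density of $d\T P^t$ with respect to $d$, and put $h=(1-\gamma)\sum_{t\ge0}\gamma^th_t$. Then
\begin{equation}\label{eq:occ}
\langle h,f\rangle=(1-\gamma)\sum_{t\ge0}\gamma^t\,\E[P^tf].
\end{equation}
Bounds on such densities in $L^2$ are known for small perturbations of reversible chains \cite{negrea}. To allow larger perturbations we change the exponent, in analogy with the $L^p$ theory of diffusions with singular drift \cite{kovalenko}.

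\begin{proposition}\label{prop:cover}
Let $m\ge1$.
\begin{enumerate}
\item[(a)] If $\kappa^m\lambda_m\le1$, then $\|h\|_{4/3}\le\kappa^{m/2}/(1-\gamma^m\sqrt{\kappa^m\lambda_m})$.
\item[(b)] If $\|\hP^mf\|_4\le\|f\|_2$ for all $f$, then $\|h\|_{4/3}\le\kappa^m$, whatever the radius.
\end{enumerate}
\end{proposition}

\begin{proof}
Cauchy--Schwarz gives $(Pf)^2\le\kappa\hP(f^2)$ pointwise. By induction, $(P^tf)^2\le\kappa^t\hP^t(f^2)$. Let $H_t=\|h_t\|_{4/3}$. This is the maximum of $\langle h_t,f\rangle=\E[P^tf]$ over $f\ge0$ with $\|f\|_4=1$, so $H_t\le\kappa^{t/2}$. Fix such an $f$.

(a) Write $\hP^m(f^2)=\E[f^2]+g$, where $\E[f^2]\le1$ and $\|g\|\le\lambda_m$. Then $P^mf\le\kappa^{m/2}(1+|g|^{1/2})$. Since $\langle h_{t+m},f\rangle=\langle h_t,P^mf\rangle$ and $\|h_t\|_1=1$, H\"older's inequality gives
\[
H_{t+m}\le\kappa^{m/2}+\sqrt{\kappa^m\lambda_m}\;H_t .
\]
Hence $H_t\le\kappa^{m/2}\sum_{0\le j\le t/m}(\kappa^m\lambda_m)^{j/2}$. Multiply by $(1-\gamma)\gamma^t$ and sum over $t$. The $j$th term receives total weight $\gamma^{jm}$, which gives the claim.

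(b) Here $\|P^mf\|_8\le\kappa^{m/2}\|\hP^m(f^2)\|_4^{1/2}\le\kappa^{m/2}$. By H\"older's inequality and interpolation between $L^1$ and $L^{4/3}$,
\[
H_{t+m}\le\kappa^{m/2}\|h_t\|_{8/7}\le\kappa^{m/2}H_t^{1/2}.
\]
Induction gives $H_t\le\kappa^m$ for all $t$.
\end{proof}

\subsection{A Convex Program}
We adapt the smoothed approximate linear program of Desai, Farias and Moallemi \cite{desai}, which penalizes violations of the Bellman inequality. Their analysis samples from the occupancy measure of an optimal policy. Proposition \ref{prop:cover} lets us sample from $\hP$ instead.

Let $C$ be an upper bound on $\|h\|_{4/3}$, so $C\ge1$. Choose $m$ with $\lambda_m<1$, and put $\tau_m=(1+\lambda_m)/(1-\lambda_m)$. Here $\E_N$ is the average over $N$ states taken $m$ steps apart on a stationary trajectory. Define
\[
J_N(v)=(1-\gamma)\E_Nv-2C\big(\E_N[(v-Tv)_+^4]\big)^{1/4}.
\]
Each coordinate of $T$ is concave, so $J_N$ is concave. Let $\hat w$ maximize $J_N(\Phi w)$ over $|w|\le B$.

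\begin{theorem}\label{thm:convex}
Suppose $|r|\le1$, $|\phi(x)|\le1$ for all $x$, $B\ge1$, and $\xi,\delta\in(0,1)$. If
\[
N\ge\tau_m\,(48BC/\xi)^8\,\big(k\ln(81BC/\xi)+\ln(4/\delta)\big),
\]
then, with probability at least $1-\delta$,
\[
(1-\gamma)\|\Phi\hat w-V\|_1\le5C\sqrt\kappa\min_{|w|\le B}\|\Phi w-V\|_4+\xi .
\]
\end{theorem}

\begin{proof}
Let $J$ be $J_N$ with $\E$ in place of $\E_N$, so that $J(V)=(1-\gamma)\E V$. Fix $v$, and put $f=v-V$ and $\Delta=(v-Tv)_+$. We claim that
\begin{equation}\label{eq:sandwich}
(1-\gamma)\|f\|_1\le J(V)-J(v)\le5C\sqrt\kappa\,\|f\|_4 .
\end{equation}
By \eqref{eq:worst}, $f\le\Delta+\gamma Pf$, and so $f_+\le\sum_t\gamma^tP^t\Delta$. By \eqref{eq:occ} and H\"older's inequality, $(1-\gamma)\E f_+\le C\|\Delta\|_4$. Since $|f|=2f_+-f$, the left inequality follows. For the right one, Cauchy--Schwarz gives $(Tv-TV)^2\le\kappa\hP(f^2)$. Hence $\|\Delta\|_4\le(1+\sqrt\kappa)\|f\|_4$, and it remains to note that $1+2C(1+\sqrt\kappa)\le5C\sqrt\kappa$.

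By \eqref{eq:sandwich}, it suffices to show that $|J_N(\Phi w)-J(\Phi w)|\le\xi/2$ for all $|w|\le B$. Both functions are $5C$-Lipschitz in $w$. It is therefore enough to prove the bound $\xi/4$ on a $\xi/(40C)$-net of the ball, which can be chosen with at most $(81BC/\xi)^k$ points.

We use Hoeffding's inequality for Markov chains \cite[Theorem 1]{fan}. For a stationary chain whose kernel has norm $\lambda_m<1$ on centered functions, and a function $g$ with values in an interval of length $M$, it states that
\[
\Pr\big(|\E_Ng-\E g|>\zeta M\big)\le2\exp(-2N\zeta^2/\tau_m).
\]
Take $\zeta=(\xi/(48BC))^4$. At each net point apply the inequality to $g=\Phi w$ with $M=2B$, and to $g=\Delta^4$ with $M=(3B)^4$. The total failure probability is at most $\delta$. Outside the failure event, the first term of $J_N$ errs by at most $2B\zeta\le\xi/8$. The second errs by at most $2C\cdot3B\zeta^{1/4}=\xi/8$, because $|a^{1/4}-b^{1/4}|\le|a-b|^{1/4}$.
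\end{proof}

We have not optimized the exponent $8$. The condition $\kappa\lambda\le1$ is the same as $\rho\le(1-\lambda)/\lambda$. Under it we may take $m=1$ and $C=\sqrt\kappa/(1-\gamma\sqrt{\kappa\lambda})$. This is at most $\sqrt\kappa/(1-\gamma)$, so $N$ is polynomial in the horizon. When $\kappa\lambda<1$, the constant $C$ is bounded independently of $\gamma$.

\subsection{A Lower Bound}
Consider any method that is given $\gamma$, $\hP$, the uncertainty sets and the features, but reads the reward only at the $N$ states of a stationary trajectory of $\hP$. This includes sampled RPVI and the program above with $m=1$. It excludes methods that choose their own states to query.

\begin{theorem}\label{thm:lower}
Let $\bar\lambda\in(0,1]$ and $\kappa\bar\lambda>1$. Put $\omega=(\bar\lambda-1/\kappa)^2$, and suppose that $n=\lfloor\omega/(2(1-\gamma))\rfloor\ge1$. There are two models that differ only in their rewards and have the following properties. They have $\lambda\le\bar\lambda$, full $\chi^2$ balls of radius $\rho$, $|r|\le1$, $k=2$ and $|\phi|\le1$. In each, $V=\Phi w$ for some $|w|\le\sqrt2/(1-\gamma)$. Any method that, in both models, returns $v$ with $(1-\gamma)\|v-V\|_1<1/4$ with probability at least $2/3$ must have $N\ge\kappa^n/3$.
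\end{theorem}

\begin{proof}
Take the ladder with $q=1/\kappa$ and the stated $\omega$ and $n$. By \eqref{eq:ladder}, $\lambda\le q+\sqrt\omega=\bar\lambda$. The first model has zero reward, so its value is $V_0=0$. The second has reward $-1$ at state $n$ and zero elsewhere. Call its value $V_1$.

The kernel that stays with probability $1-\omega$ and climbs with probability $\omega$ is at most $\kappa\hP$, so it lies in the balls. Under it, state $n$ is absorbing, and its hitting time $H$ has mean at most $n/\omega$ from any state. Since $\gamma^H\ge1-(1-\gamma)H$, we obtain $-1\le(1-\gamma)V_1\le-1/2$ everywhere. The function $V_1$ is nonconstant because the reward is. Use $\phi=(1,(1-\gamma)V_1)/\sqrt2$ in both models.

No output is accurate for both models, so the two laws of the data must be at total variation distance at least $1/3$. The data coincide unless state $n$ is visited. The chain can be at $n$ only if none of its last $n$ moves was a reset, so $d(n)\le q^n$. Hence $N\kappa^{-n}\ge1/3$.
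\end{proof}

The same proof applies to the sets $\{p:p\le\kappa\hP(x,\cdot)\}$. Theorems \ref{thm:convex} and \ref{thm:lower} together give the second threshold.

\begin{corollary}
Fix $\bar\lambda\in(0,1]$ and $\rho>0$, and consider the models with $\lambda\le\bar\lambda$, $|r|\le1$, $|\phi|\le1$, and $V=\Phi w$ for some $|w|\le B$. A trajectory of length polynomial in $k$, $B$, $1/\xi$ and $1/(1-\gamma)$ suffices to reach $(1-\gamma)\|v-V\|_1\le\xi$ with probability $2/3$ on all of them if and only if $\rho\le(1-\bar\lambda)/\bar\lambda$.
\end{corollary}

\section{Robust Approximate Policy Improvement}\label{sec:control}
Suppose now that Assumption \ref{ass:chi} holds for the sets $\cP(x,a)$ of \emph{all} actions, around one chain $\hP$. This limits the effect of actions on transitions, but not on rewards. Then $T^*$ satisfies \eqref{eq:shift}. It also satisfies \eqref{eq:split}, because $T^*v(x)-T^*v'(x)$ lies between the extremes of $\gamma p\T(v-v')$ over $p\in\bigcup_a\cP(x,a)$.

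These are the only properties of $T$ used in Theorems \ref{thm:main} and \ref{thm:sample}. Both theorems therefore hold for $T^*$ and $V^*$. The next result bounds the loss of the resulting policy. It resembles Van Roy's bound for state aggregation in ordinary MDPs \cite{vanroy}, but it allows general features and uncertain transitions.

\begin{theorem}\label{thm:control}
Suppose $\lambda<1$ and $\theta=\sqrt{\rho(1+\lambda)/(1-\lambda)}<1$. Let $\tV=\Pi T^*\tV$, and let $\pi$ be greedy, that is, $T^\pi\tV=T^*\tV$. Then, for every $\gamma\in(0,1)$,
\[
(1-\gamma)\,\E[V^*-V^\pi]\le\frac{2\theta}{1-\theta}\,\|V^*-\Pi V^*\| .
\]
\end{theorem}

\begin{proof}
Let $P$ be a worst-case kernel for $\pi$, with density $h$ as in \eqref{eq:occ}, and let $f=V^*-\tV$. Apply \eqref{eq:split} to $T^*$ and to $T^\pi$, with remainders $e_1$ and $e_2$, and subtract. This gives $V^*-T^\pi V^*=\gamma(e_1-e_2)$, where $\|e_i\|\le\sqrt\rho\,\sd(f)$. By \eqref{eq:worst}, $V^*-V^\pi\le\gamma(e_1-e_2)+\gamma P(V^*-V^\pi)$. Iterating and using \eqref{eq:occ},
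\[
(1-\gamma)\E[V^*-V^\pi]\le2\sqrt\rho\,\|h\|\,\sd(f).
\]

Next we show that $\|h\|^2\le1/(1-\theta^2)$. We may assume $\sigma=\|h-1\|>0$. Put $g=(h-1)/\sigma$ and $b=\|\hP g\|\le\lambda$. Since $g$ is centered, \eqref{eq:occ} gives $\sigma=\langle h,g\rangle=\gamma\langle h,Pg\rangle$. Since $\hP g$ is centered too, \eqref{eq:cs} gives $\sigma\le\sigma b+\|h\|\sqrt{\rho(1-b^2)}$. Thus $\sigma\le\theta\|h\|$, and $\|h\|^2=1+\sigma^2$ proves the bound.

Finally, $L(\lambda)=\lambda+\theta(1-\lambda)$, so $1-L(\lambda)^2\ge(1-\lambda^2)(1-\theta)$. Also $\rho\le\theta^2(1-\lambda^2)$. Theorem \ref{thm:main}(c) now gives $\sqrt\rho\,\sd(f)\le\theta\|V^*-\Pi V^*\|/\sqrt{1-\theta}$. Combine the estimates, using $1-\theta^2\ge1-\theta$.
\end{proof}

\section{Applications}
We describe two families in which the mixing coefficient is bounded regardless of the number of states.

\subsection{Systems with Renewals}
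Suppose $\hP(x,\cdot)=c\,\nu+(1-c)Q(x,\cdot)$ for some $c\in(0,1)$, a distribution $\nu$ and a kernel $Q$. This holds in replacement problems where a renewal can occur from every state. For centered $f$ we have $\|f\|^2\ge(1-c)\|Qf\|^2$, and so $\|\hP f\|=(1-c)\sd(Qf)\le\sqrt{1-c}\,\|f\|$. It follows that $(1-\lambda)/(1+\lambda)\ge c/4$. RPVI thus converges at every discount factor whenever $\rho\le c/4$.

\subsection{Systems with Many Components}
Let $\cX=\{\pm1\}^n$, and let $\hP$ flip each coordinate independently with probability $(1-t)/2$, where $0<t<1$. The uncertain kernels may couple the coordinates. The parity functions form an orthonormal eigenbasis of $\hP$, so $\lambda_m=t^m$ for every $n$.

For $t=1/2$, RPVI converges at every discount factor when $\kappa\le4/3$. At $\kappa=5/4$, Theorem \ref{thm:main}(c) gives $\nn{\tV-V}\le2.8\,\varepsilon$. By comparison, at $\gamma=0.99$ the conditions of \cite{txm} and \cite{kose} require $\kappa<1.011$ and $\kappa<1.021$.

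Bonami's inequality \cite{bonami} states that $\|\hP^mf\|_4\le\|f\|_2$ for all $f$ when $t^m\le1/\sqrt3$. Theorem \ref{thm:convex} therefore applies to these chains at \emph{every} radius with $C=\kappa^m$, which depends on neither $n$ nor $\gamma$.

\section{Conclusion}
With a constant feature, the mixing of the exploration chain can take over the role that discounting plays in the analysis of \cite{txm}. The projected equation can be solved at all discount factors up to the radius $(1-\lambda)/(1+\lambda)$. Exploration data of polynomial size suffice up to the radius $(1-\lambda)/\lambda$. Both thresholds are exact over chains with a given bound on $\lambda$, although a particular chain may allow more. Models with terminal states, and model-free versions of these guarantees, are not addressed here.

\begin{thebibliography}{99}
\bibitem{bonami} A.~Bonami. \'Etude des coefficients de Fourier des fonctions de $L^p(G)$. \emph{Annales de l'Institut Fourier}, 20(2):335--402, 1970.
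\bibitem{desai} V.~V. Desai, V.~F. Farias, and C.~C. Moallemi. Approximate dynamic programming via a smoothed linear program. \emph{Operations Research}, 60(3):655--674, 2012.
\bibitem{fan} J.~Fan, B.~Jiang, and Q.~Sun. Hoeffding's inequality for general Markov chains and its applications to statistical learning. \emph{Journal of Machine Learning Research}, 22(139):1--35, 2021.
\bibitem{iyengar} G.~N. Iyengar. Robust dynamic programming. \emph{Mathematics of Operations Research}, 30(2):257--280, 2005.
\bibitem{kose} \"U.~K\"ose and A.~Ruszczy\'nski. Risk-averse learning by temporal difference methods. arXiv:2003.00780, 2020.
\bibitem{kovalenko} V.~F. Kovalenko and Yu.~A. Semenov. $C_0$-semigroups in $L^p(\R^d)$ and $\hat C(\R^d)$ spaces generated by the differential expression $\Delta+b\cdot\nabla$. \emph{Theory of Probability and Its Applications}, 35, 1990.
\bibitem{mandal} S.~Mandal, Y.~Murthy, and R.~Srikant. Finite-time convergence of single-trajectory chi-square robust Q-learning with linear function approximation. arXiv:2510.01721.
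\bibitem{negrea} J.~Negrea and J.~S. Rosenthal. Approximations of geometrically ergodic reversible Markov chains. arXiv:1702.07441, 2017.
\bibitem{nilim} A.~Nilim and L.~El~Ghaoui. Robust control of Markov decision processes with uncertain transition matrices. \emph{Operations Research}, 53(5):780--798, 2005.
\bibitem{roy} A.~Roy, H.~Xu, and S.~Pokutta. Reinforcement learning under model mismatch. arXiv:1706.04711, 2017.
\bibitem{sakha} M.~S. Sakha, R.~Kamalapurkar, and S.~Meyn. Stability and sensitivity analysis of relative temporal-difference learning: Extended version. arXiv:2603.27874, 2026.
\bibitem{txm} A.~Tamar, H.~Xu, and S.~Mannor. Scaling up robust MDPs by reinforcement learning. arXiv:1306.6189, 2013.
\bibitem{tvr} J.~N. Tsitsiklis and B.~Van~Roy. Average cost temporal-difference learning. \emph{Automatica}, 35(11):1799--1808, 1999.
\bibitem{vanroy} B.~Van~Roy. Performance loss bounds for approximate value iteration with state aggregation. \emph{Mathematics of Operations Research}, 31(2):234--244, 2006.
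\bibitem{zhou} R.~Zhou, T.~Liu, M.~Cheng, D.~Kalathil, P.~R. Kumar, and C.~Tian. Natural actor-critic for robust reinforcement learning with function approximation. In \emph{Advances in Neural Information Processing Systems}, 2023.
\end{thebibliography}

\end{document}
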